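# Sharp rates of convergence of trained single layer neural networks with rough activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the regularity of the activation limits the rate at which a shallow network trained by gradient flow approaches its infinite-width Gaussian process. Mosig García, Agazzi and Trevisan proved $\mathcal W_2^2=O(\log n_1/n_1)$ at width $n_1$ for bounded activations with a bounded Lipschitz derivative, and conjectured that this hypothesis can be dropped. We show that if the derivative is $\alpha$-Hölder, $0<\alpha<1$, then the worst-case value of $\mathcal W_2$ has exact order $n_1^{-\min\{\alpha,\ \alpha/(2-2\alpha)\}}$, up to a logarithm at $\alpha=1/2$. Their rate therefore holds, and can be improved, for $\alpha>1/2$, and it fails for $\alpha<1/2$. Without a modulus of continuity for the derivative no rate holds at all, even for bounded, increasing, Lipschitz, real-analytic activations.

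## 1 Introduction

A wide neural network with Gaussian weights is close in law to a Gaussian process [15]. In the neural tangent kernel (NTK) regime this remains true during training, because each neuron moves very little and the network follows its linearization [4, 11, 13].

At initialization the approximation needs little regularity. For a Lipschitz activation $\Phi$ and a nondegenerate limit, the quadratic Wasserstein distance is $O(1/n_1)$ at width $n_1$ [18]. For a trained shallow network $f_t$ with Gaussian limit $G_t$, Mosig García, Agazzi and Trevisan [14, Theorem 3.4] obtained
$$\mathcal W_2^2(f_t(x),G_t(x))=O\Big(\frac{\log n_1}{n_1}\Big)\tag{1.1}$$
when $\Phi$ and $\Phi'$ are bounded and Lipschitz. They propose two improvements [14, Section 5, items 3 and 4]. They conjecture that the hypothesis on $\Phi$ is unnecessary, and they suggest that the rate can be brought closer to the one at initialization.

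We show that these two improvements compete with each other, and we find the exact trade-off between them.

### 1.1 Our contributions

For $0<\alpha<1$ put
$$\beta(\alpha)=\min\Big\{\alpha,\ \frac{\alpha}{2(1-\alpha)}\Big\}.$$
Theorems 3.2 and 3.5 give the following bounds on $\mathcal W_2(f_t(x),G_t(x))$, up to constants, when $\Phi$ and $\Phi'$ are bounded.

| Regularity of $\Phi'$ | Upper bound, general data | Lower bound, one training point |
|---|---|---|
| $\alpha$-Hölder, $1/2<\alpha<1$ | $n_1^{-\alpha}$ | $n_1^{-\alpha}$ |
| $1/2$-Hölder | $n_1^{-1/2}\log n_1$ | $n_1^{-1/2}$ |
| $\alpha$-Hölder, $0<\alpha<1/2$ | $n_1^{-\alpha/(2-2\alpha)}$ | $n_1^{-\alpha/(2-2\alpha)}$ |
| continuous | no rate | any prescribed null sequence |

In the third row the lower bound is the worst case over a fixed Hölder ball. A single analytic activation attains it up to a factor $(\log n_1)^4$. In the other rows a single activation attains the lower bound at all large widths.

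The conjecture of [14] is thus false in the generality stated, and the threshold for (1.1) is $\Phi\in C^{1,1/2}$. For the activations of [14] and a fixed time, our upper bound improves (1.1) to $O(n_1^{-2+\delta})$ for every $\delta>0$.

In all our examples the gradient flow is unique, and the linearized network is within $O(1/n_1)$ of $G_t$. The loss of rate comes entirely from the nonlinear dynamics, and it is already visible in the mean prediction.

### 1.2 Related work

Rates at initialization are proved in [1, 3, 8, 18]; see [19] for a recent comparison. Our treatment of the linearized network uses conditional Gaussianity, as in [18], and an entropy bound, as in Celli and Peccati [3].

For trained networks, the closest work is [14]. Its linearization estimate, like those of [4, 13], rests on a Lipschitz bound for the Jacobian. Boix-Adserà and Littwin [2] obtained tight estimates of that kind for general models. Replacing the Lipschitz bound by a Hölder bound gives only the exponent $\alpha/2$, which is strictly smaller than $\beta(\alpha)$.

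For smooth activations, Dyer and Gur-Ari [7] and Huang and Yau [10] found that the NTK moves by about $1/n_1$, using expansions in higher derivatives of $\Phi$. We borrow the parity cancellation behind that observation. For ReLU, the kernel drift is controlled by counting sign changes [6], and a first-step correction of order $n_1^{-1/2}$ caused by such changes is computed in [12, Appendix B.3]. The effect of the regularity of $\Phi$ on the limiting kernels is studied in [9]. We know of no earlier determination of the finite-width rate as a function of the Hölder exponent.

Two further ideas are classical. Gaining the product of two Hölder increments by mollification is the mechanism of the commutator estimate of Constantin, E and Titi [5]. That a particle in an oscillating one-dimensional velocity field moves at the harmonic mean speed is a basic fact of homogenization [16].

### 1.3 Structure of the paper

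Section 2 fixes notation. Section 3 states the theorems and reduces them to three propositions. Section 4 constructs the examples, and Section 5 lists what remains open. Appendix A states auxiliary results, Appendices B–D prove the three propositions, and Appendix E proves the auxiliary results.

## 2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\gamma$ for the standard normal density, and
$$\varepsilon=n_1^{-1/2}.$$
The distance $\mathcal W_2(Y,Y')$ is the infimum of $\|Y-Y'\|_{L^2}$ over couplings. It is at least $|\mathbb EY-\mathbb EY'|$.

Positive constants $c,C$ may depend on the data, the test point and the parameters $\alpha,B,\lambda,d$ of Section 3. In the lower bounds they may also depend on $t$. They do not depend on $n_1$, or on $\Phi$ in any other way.

We write $Y\prec\delta$, or $Y=O_\prec(\delta)$, if $\|Y\|_{L^p}\le C_p\delta$ for every finite $p$. Such bounds can be multiplied, by Hölder's inequality. For i.i.d. variables and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives
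$$\Big\|\frac1{n_1}\sum_{j=1}^{n_1}(Y_j-\mathbb EY_j)\Big\|_{L^p}\le C_p\,\varepsilon\,\|Y_1\|_{L^p}.\tag{2.1}$$

### 2.1 Shallow networks and training

The model is that of [14]. The input dimension $n_0$ is fixed, and we absorb the factor $n_0^{-1/2}$ into the inputs. A neuron is a point $\xi=(a,w)\in\mathbb R\times\mathbb R^{n_0}$, and the network at time $t$ is
$$f_t(x)=\varepsilon\sum_{j=1}^{n_1}\varphi_x(\xi_j(t)),\qquad \varphi_x(a,w)=a\,\Phi(w\cdot x).$$
We abbreviate $\xi_j(0)$ to $\xi_j=(a_j,w_j)$.

Fix training inputs $\mathcal X=(x_1,\dots,x_n)$, labels $y\in\mathbb R^n$ and a test point $x$. The residual is $\rho_t=y-f_t(\mathcal X)$. Gradient flow for the loss $\frac12|\rho_t|^2$ reads
$$\dot\xi_j(t)=\varepsilon\,V(\xi_j(t))\,\rho_t,\qquad V=(\nabla\varphi_{x_1},\dots,\nabla\varphi_{x_n}).\tag{2.2}$$

### 2.2 Kernels and the associated Gaussian process

For two inputs $x',x''$ let
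$$h_{x'x''}(\xi)=\nabla\varphi_{x'}\cdot\nabla\varphi_{x''}=\Phi(w\cdot x')\Phi(w\cdot x'')+a^2(x'\cdot x'')\,\Phi'(w\cdot x')\Phi'(w\cdot x'').$$
The empirical NTK at time $t$ is $n_1^{-1}\sum_jh_{x'x''}(\xi_j(t))$. Let $k_t$ be its matrix on $\mathcal X\times\mathcal X$, let $k_t^x$ be its row on $\{x\}\times\mathcal X$, and put $\mathbf k_t=(k_t,k_t^x)$. Then
$$\dot\rho_t=-k_t\rho_t,\qquad \partial_tf_t(x)=k_t^x\rho_t.\tag{2.3}$$
The limiting kernel is $\mathbf k_\infty=(k_\infty,k_\infty^x)=\mathbb E\,\mathbf k_0$.

With $I_t(k)=\int_0^te^{-ks}\,ds$, the linearized network is
$$f_t^{\rm lin}(x)=f_0(x)+k_0^xI_t(k_0)\rho_0.\tag{2.4}$$
The Gaussian limit $G_t(x)$ of [13, 14] has mean and variance
$$\mu_t=k_\infty^xI_t(k_\infty)y,\qquad \Sigma_t=\mathbb E\Big[\big(\Phi(w\cdot x)-k_\infty^xI_t(k_\infty)\Phi(w\cdot\mathcal X)\big)^2\Big],$$
where $w$ is standard Gaussian and $\Phi(w\cdot\mathcal X)=(\Phi(w\cdot x_i))_{i\le n}$.

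## 3 Assumptions and main results

**Assumption 1.** The initial neurons $\xi_j$ are independent standard Gaussian vectors.

**Assumption 2.** The smallest eigenvalue of $k_\infty$ is at least $\lambda>0$.

**Assumption 3.** The activation is $C^1$, $|\Phi|\le B$, $|\Phi'|\le B$, and $|\Phi'(z)-\Phi'(z')|\le B|z-z'|^\alpha$ for all $z\ne z'$.

Assumption 1 is in force throughout. We also allow $\alpha=0$ in Assumption 3, which then imposes no modulus of continuity.

**Remark 3.1.** Equation (2.2) has solutions by Peano's theorem. They are global: $|\rho_t|$ is nonincreasing, so $a_j(t)$ grows at most linearly and $w_j(t)$ at most quadratically. They need not be unique. Our upper bounds hold for every choice of solution that depends measurably on the initialization.

For $0<u\le1$ define
$$e_\alpha(u)=u^{2\beta(\alpha)}\quad(\alpha\ne\tfrac12),\qquad e_{1/2}(u)=u\big(1+\log(1/u)\big).$$
Thus $e_\alpha(\varepsilon)=n_1^{-\beta(\alpha)}$ for $\alpha\neq1/2$. In all cases $e_\alpha(u)\ge\max\{u^{2\alpha},u^{\alpha/(1-\alpha)}\}$.

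**Theorem 3.2 (upper bound).** *Let Assumptions 1–3 hold with $0<\alpha<1$, and fix $d\ge1$. For all $n_1\ge2$ and all $0\le t\le n_1^d$ such that $\Sigma_t\ge\lambda$,*
$$\mathcal W_2(f_t(x),G_t(x))\le C\,e_\alpha(\varepsilon).$$

**Remark 3.3.** At a fixed time the condition on $\Sigma_t$ only affects the constant. Suppose $\Sigma_t=0$ and put $\mathsf c=k^x_\infty I_t(k_\infty)$. Then $\varphi_x=\sum_i\mathsf c_i\varphi_{x_i}$, so $k_\infty^x=\mathsf ck_\infty$ and $\mathsf c=\mathsf c(1-e^{-k_\infty t})$. Hence $\mathsf c=0$, and $f_t(x)$ and $G_t(x)$ both vanish identically.

**Definition 3.4.** For $0\le\alpha<1$, let $\mathcal M_\alpha(B)$ be the set of activations that satisfy Assumption 3 and have the form
$$\Phi(z)=1+\int_{-\infty}^zg,\qquad 0<g\le1,\qquad \int_{-1}^1g\ge\frac1B.$$
The *model problem* has $n_0=2$, one training input $x_1=(1,0)$ with label $y=1$, and test point $x=(-1,1)$.

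**Theorem 3.5 (lower bounds).** *Consider the model problem at a fixed time $t>0$. For each $0<\alpha<1$ there is $B_\alpha$ for which (i)–(iii) hold.*

*(i) There is $\Phi\in\mathcal M_\alpha(B_\alpha)$ with $\mathbb Ef_t(x)-\mu_t\ge c\,n_1^{-\alpha}$ for all large $n_1$.*

*(ii) If $\alpha<1/2$, then for every large $n_1$ there is $\Phi\in\mathcal M_\alpha(B_\alpha)$ with $\mathbb Ef_t(x)-\mu_t\ge c\,n_1^{-\beta(\alpha)}$.*

*(iii) If $\alpha<1/2$, there is an entire function $\Phi\in\mathcal M_\alpha(B_\alpha)$ with $\mathbb Ef_t(x)-\mu_t\ge c\,n_1^{-\beta(\alpha)}(\log n_1)^{-4}$ for all large $n_1$.*

*(iv) For every sequence $\delta_{n_1}\to0$ there is an entire function $\Phi\in\mathcal M_0(3)$ with $\mathbb Ef_t(x)-\mu_t\ge\delta_{n_1}$ for all large $n_1$.*

By Lemma A.5, the model problem satisfies the hypotheses of Theorem 3.2 uniformly over $\mathcal M_\alpha(B)$. The two theorems therefore match.

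**Corollary 3.6.** *In the model problem, let $t>0$, $\alpha\in(0,1)\setminus\{1/2\}$ and $B\ge B_\alpha$. For all large $n_1$,*
$$c\,n_1^{-\beta(\alpha)}\le\sup_{\Phi\in\mathcal M_\alpha(B)}\mathcal W_2(f_t(x),G_t(x))\le C\,n_1^{-\beta(\alpha)}.$$

### 3.1 Sketch of the proofs

As in [14], we pass through the linearized network. Theorem 3.2 follows from the next two propositions and the triangle inequality.

**Proposition 3.7.** *Under Assumptions 1–3 with $0<\alpha<1$, for $n_1\ge2$ and $0\le t\le n_1^d$,*
$$\|f_t(x)-f_t^{\rm lin}(x)\|_{L^2}\le C\,e_\alpha(\varepsilon).$$

**Proposition 3.8.** *Under Assumptions 1–3 with $0\le\alpha<1$, for $n_1\ge2$ and $0\le t\le n_1^d$ such that $\Sigma_t\ge\lambda$,*
$$\mathcal W_2(f_t^{\rm lin}(x),G_t(x))\le C/n_1.$$

To prove Proposition 3.7 we mollify $\Phi$ at the scale $\varepsilon^{1/(1-\alpha)}$. This is roughly the largest distance by which two trajectories of a neuron with the same starting point can separate. Above that scale the flow nearly preserves the Gaussian measure, and each dyadic scale $\eta\le\varepsilon$ contributes at most $\varepsilon\eta^{2\alpha-1}$ to the mean drift of the kernel. The sign of $2\alpha-1$ decides which end of the sum dominates.

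The lower bounds all come from one inequality, valid for every activation in Definition 3.4. Put
$$\mathcal D_g(\varepsilon)=\frac1\varepsilon\iint_{\{z<z',\ \int_z^{z'}1/g\,<\,\varepsilon\}}\frac{(g(z')-g(z))^2}{g(z)\,g(z')}\;e^{-2z^2}\,dz\,dz'.$$

**Proposition 3.9.** *In the model problem, let $t>0$, $0\le\alpha<1$ and $\Phi\in\mathcal M_\alpha(B)$. For all $n_1\ge2$,*
$$\mathbb Ef_t(x)-\mu_t\ge c\,\mathcal D_g(\varepsilon)-C\varepsilon^{1+\alpha},$$
*where $c$ and $C$ depend only on $\alpha$, $B$ and $t$.*

The following heuristic explains the exponent. Let $g$ oscillate around a level $\bar g$, with wavelength $\eta$ and amplitude $\eta^\alpha\lesssim\bar g$. A neuron travels a distance of order $\varepsilon\bar g$, so it crosses a full period when $\eta\approx\varepsilon\bar g$. Its speed is then governed by the harmonic mean of $g$, whereas the linearized model uses the arithmetic mean. The two means differ by about
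$$\eta^{2\alpha}/\bar g\approx\varepsilon^{2\alpha}\,\bar g^{\,2\alpha-1}.$$
For $\alpha>1/2$ this is largest where the activation is steep, $\bar g\approx1$. For $\alpha<1/2$ it is largest where the activation is almost flat, $\bar g\approx\eta^\alpha\approx\varepsilon^{\alpha/(1-\alpha)}$.

## 4 Examples

We now deduce Theorem 3.5 from Proposition 3.9. Three of the examples use the following lemma, proved in Appendix E.

**Lemma 4.1.** *Let $L\ge0$ and $0<\ell\le1$. Suppose that $g=\kappa\,(2+\sin\vartheta)/3$ on $[L,L+2\ell]$, where $\kappa\ge\kappa_0>0$ is nonincreasing and $\vartheta'\ge\Lambda>0$ is continuous and nondecreasing. If $36/\Lambda\le\varepsilon\kappa_0\le3\ell$, then*
$$\mathcal D_g(\varepsilon)\ge\kappa_0\,\ell\,e^{-2(L+1)^2}/405 .$$

### 4.1 A Weierstrass derivative: proof of (i)

With $c_\alpha=(1-2^{-\alpha})/4$, let
$$g(z)=\min\{1,e^{2-|z|}\}\Big(\frac12+c_\alpha\sum_{l\ge0}2^{-l\alpha}\cos(2^{l+1}\pi z)\Big).$$
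The bracket is $\alpha$-Hölder and takes values in $[1/4,3/4]$. All pairs $(z,z+r)$ with $z\in[0,1]$ and $0<r<\varepsilon/4$ belong to the domain of integration of $\mathcal D_g(\varepsilon)$. By Parseval's identity,
$$\int_0^1(g(z+r)-g(z))^2dz=2c_\alpha^2\sum_{l\ge0}2^{-2l\alpha}\sin^2(2^l\pi r)\ge c\,r^{2\alpha},$$
where we kept the term with $2^lr\in(1/4,1/2]$. Hence $\mathcal D_g(\varepsilon)\ge c\,\varepsilon^{2\alpha}$. This dominates $\varepsilon^{1+\alpha}$ because $\alpha<1$. ∎

### 4.2 An almost flat piece: proof of (ii)

Let $\Lambda=(36/\varepsilon)^{1/(1-\alpha)}$ and
$$g(z)=\max\Big\{(1-|z|)_+,\ \min\{1,e^{3-|z|}\}\,\Lambda^{-\alpha}\,\frac{2+\sin\Lambda z}3\Big\}.$$
Since $\Lambda^{-\alpha}\min\{2,\Lambda r\}\le2r^\alpha$, the Hölder constant of $g$ is bounded independently of $n_1$. Lemma 4.1 with $L=\ell=1$ and $\kappa_0=\Lambda^{-\alpha}$ gives $\mathcal D_g(\varepsilon)\ge c\,\varepsilon^{\alpha/(1-\alpha)}$. This dominates $\varepsilon^{1+\alpha}$ because $\alpha/(1-\alpha)<1$. ∎

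### 4.3 One analytic activation for all widths: proof of (iii)

Let
$$\omega(z)=\exp(e^{z^2}),\qquad\vartheta(z)=\int_0^z\omega,\qquad g(z)=\exp(-\alpha e^{z^2})\,\frac{2+\sin\vartheta(z)}3.$$
This function is entire, and on $\mathbb R$ it is integrable with values in $(0,1]$. The amplitude $\omega^{-\alpha}$ is bounded and Lipschitz. For $|z|\le|z'|$,
$$\omega(z')^{-\alpha}|\sin\vartheta(z)-\sin\vartheta(z')|\le\omega(z')^{-\alpha}\min\{2,\omega(z')|z-z'|\}\le2|z-z'|^\alpha.$$
So $g$ is globally $\alpha$-Hölder.

Put $\Lambda=(72/\varepsilon)^{1/(1-\alpha)}$ and $\kappa_0=(2\Lambda)^{-\alpha}$. Define $L,\ell>0$ by $\omega(L)=\Lambda$ and $\omega(L+2\ell)=2\Lambda$. Then $L=\sqrt{\log\log\Lambda}$ and $\ell\sim(\log2)/(4L\log\Lambda)$. For large $n_1$, Lemma 4.1 applies and gives
$$\mathcal D_g(\varepsilon)\ge c\,\Lambda^{-\alpha}(\log\Lambda)^{-3}L^{-1}e^{-4L}\ge c\,\varepsilon^{\alpha/(1-\alpha)}(\log n_1)^{-4}.$$
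This again dominates $\varepsilon^{1+\alpha}$. ∎

### 4.4 Arbitrarily slow convergence: proof of (iv)

Take $g(z)=e^{-z^2}(2+\sin\vartheta(z))/3$, where $\vartheta(0)=0$ and
$$\vartheta'(z)=1+\sum_{L\ge2}\Big(\frac z{L-1}\Big)^{2p_L}.$$
For any strictly increasing positive integers $p_L$, the function $\Phi$ is entire and belongs to $\mathcal M_0(3)$. So the constants $c,C$ of Proposition 3.9 do not depend on $(p_L)$.

First choose strictly increasing integers $N_L$ such that
$$\delta_{n_1}+Cn_1^{-1/2}\le c\,e^{-3(L+2)^2}/405\qquad\text{for all }n_1\ge N_L.$$
Then choose $p_L$ so large that $(L/(L-1))^{2p_L}\ge36\sqrt{N_{L+1}}\,e^{(L+2)^2}$. For $N_L\le n_1<N_{L+1}$, Lemma 4.1 applies with $\ell=1$, $\kappa_0=e^{-(L+2)^2}$ and $\Lambda=\vartheta'(L)$. Proposition 3.9 then gives $\mathbb Ef_t(x)-\mu_t\ge\delta_{n_1}$. ∎

## 5 Discussion

We have found the optimal exponent for every $\alpha\in(0,1)$. The following points are not settled here.

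1. At $\alpha=1/2$ the worst-case value of $\mathcal W_2^2$ lies between constant multiples of $1/n_1$ and $(\log n_1)^2/n_1$. We do not know whether (1.1) holds at this endpoint.
2. ReLU, which motivated the conjecture in [14], is outside our hypotheses, and our examples do not contradict (1.1) for it. A jump of $g$ between two positive values contributes order $\varepsilon$ to $\mathcal D_g(\varepsilon)$. This suggests, without proving it, that kinks behave like the case $\alpha=1/2$.
3. We treat one hidden layer and continuous time. We have not tracked the dependence of the constants on $n$, $n_0$ or $\lambda$.

## Appendix A. Auxiliary results

The results of this appendix are proved in Appendix E. For $\xi=(a,w)$ we write $A=1+|a|$, and likewise $A_j=1+|a_j|$. Inside an expectation, $\xi$ is standard Gaussian.

**Lemma A.1.** *Under Assumption 3 with $0\le\alpha<1$, we have $|\rho_t|\le|\rho_0|$ and*
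$$|\rho_0|+|f_0(x)|\prec1,\qquad|\mathbf k_0-\mathbf k_\infty|\prec\varepsilon,\qquad|f_t(x)|+|f_t^{\rm lin}(x)|\prec\varepsilon^{-1}+t.$$

### A.1 One neuron under a prescribed control

Let $0<\alpha<1$, and let $h$ denote any of the functions $h_{x'x''}$ with $x',x''\in\{x,x_1,\dots,x_n\}$. For $0<\eta\le1$, let $\Phi_\eta$ be the convolution of $\Phi$ with a fixed smooth compactly supported mollifier at scale $\eta$. Then
$$|\Phi_\eta-\Phi|+|\Phi_\eta'-\Phi'|\le C\eta^\alpha,\qquad|\Phi_\eta''|\le C\eta^{\alpha-1}.$$
Define $V_\eta$ and $h_\eta$ by using $\Phi_\eta$ in place of $\Phi$. Pointwise,
$$\begin{aligned}|V|+|V_\eta|&\le CA,&|V-V_\eta|&\le CA\eta^\alpha,&|\nabla V_\eta|&\le CA\eta^{\alpha-1},\\ |h|+|h_\eta|&\le CA^2,&|h-h_\eta|&\le CA^2\eta^\alpha,&|\nabla h_\eta|&\le CA^2\eta^{\alpha-1}.\end{aligned}\tag{A.1}$$
If the first coordinates of $\xi'$ and $\xi''$ are $O(A)$, then also
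$$|h(\xi')-h(\xi'')|\le CA^2|\xi'-\xi''|^\alpha.\tag{A.2}$$

A *control* is a piecewise continuous map $b:[0,\infty)\to\mathbb R^n$ with $\|b\|_1=\int_0^\infty|b|\le1$. A *$b$-path* is any solution of $\dot\xi=V(\xi)b$. We write $\Xi^{\eta,b}_t$ for the flow of the mollified equation $\dot\xi=V_\eta(\xi)b$.

**Lemma A.2 (stability).** *(i) Every $b$-path from $\xi$, and every trajectory $\Xi_t^{\eta,b}(\xi)$, satisfies $|a(t)-a|\le C\|b\|_1$ and has speed at most $CA|b(t)|$.*

*(ii) Let $\|b\|_1\le u\le\eta^{1-\alpha}$, and let $b'$ be another control. Every $b'$-path from $\xi$ satisfies*
$$|\xi(t)-\Xi_t^{\eta,b}(\xi)|\le e^{CA}\big(u\eta^\alpha+\|b-b'\|_1\big).$$

**Lemma A.3 (near invariance).** *There is a constant $u_0\in(0,1)$ with the following property. If $\|b\|_1\le u\le\min\{u_0,\eta^{1-\alpha}\}$ and $F$ is measurable with $|F|\le A^3$, then*
$$\big|\mathbb EF(\Xi_t^{\eta,b}(\xi))-\mathbb EF(\xi)\big|\le Cu\eta^{\alpha-1}.$$

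**Proposition A.4 (mean drift).** *Let $\|b\|_1\le u\le u_0$ and $\eta_*=u^{1/(1-\alpha)}$. For all $t\ge0$,*
$$\big|\mathbb Eh(\Xi_t^{\eta_*,b}(\xi))-\mathbb Eh(\xi)\big|\le C\,e_\alpha(u).$$

### A.2 The model problem

Let $\Phi\in\mathcal M_\alpha(B)$ with $0\le\alpha<1$, and write $w=(z,v)$. The scalars $k_t$ and $k_t^x$ are the empirical averages of
$$h_1=\Phi(z)^2+a^2g(z)^2,\qquad h_x=\Phi(z)\Phi(v-z)-a^2g(z)g(v-z).$$
A bullet $\bullet$ stands for either index.

**Lemma A.5.** *We have $1\le k_\infty\le B^2+1$, $k_\infty^x\ge0$ and $\Sigma_t\ge c(B)>0$. The system*
$$\dot a=\Phi(z),\qquad\dot z=a\,g(z),\qquad\dot v=0$$
*has a unique global flow $\Xi_s$. The gradient flow is unique, and $\xi_j(t)=\Xi_{\varepsilon\sigma_t}(\xi_j)$ with $\sigma_t=\int_0^t\rho_s\,ds$. The difference $|h_\bullet(\Xi_s\xi)-h_\bullet(\xi)|$ is at most $CA^3|s|^\alpha$ for $|s|\le1$, and at most $CA^2s^2$ for $|s|>1$.*

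**Lemma A.6 (sign of the drift).** *There are even measurable functions $\Gamma_1,\Gamma_x$ on $[-1,1]$, with $0\le\Gamma_\bullet(s)\le C|s|^\alpha$, such that*
$$\mathbb E[h_1(\Xi_s\xi)-h_1(\xi)]=-\Gamma_1(s)+O(|s|^{1+\alpha}),\qquad\mathbb E[h_x(\Xi_s\xi)-h_x(\xi)]=\Gamma_x(s)+O(|s|^{1+\alpha}).$$
*Moreover, for $0<\sigma\le1$,*
$$\int_0^\sigma\Gamma_x(\varepsilon s)\,ds\ge c\,\gamma(1/\sigma)\,\mathcal D_g(\varepsilon).\tag{A.3}$$

## Appendix B. Proof of Proposition 3.7

Put
$$Q=1+|\rho_0|+\varepsilon^{-1}|\mathbf k_0-\mathbf k_\infty|+\frac1{n_1}\sum_j\exp(A_j^{3/2}),\qquad S=\{Q\le\varepsilon^{-\alpha/4}\}.$$
Then $Q\prec1$, so $\mathbb P(S^c)\le C_p\varepsilon^p$ for every $p$. By Lemma A.1, Cauchy–Schwarz and $t\le n_1^d$, the event $S^c$ contributes at most $C\varepsilon^2$ to the $L^2$ norm. Lemma A.1 also covers bounded $n_1$. We therefore take $n_1$ large and estimate the error on $S$.

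**Step 1: a first bound on the kernel drift.** As long as $\lambda_{\min}(k_s)\ge\lambda/2$, we have $|\rho_s|\le Qe^{-\lambda s/2}$. During that time the neurons are $b$-paths for $b=\varepsilon\rho$, and $\int|b|\le C\varepsilon Q\le1$. Lemma A.2(i) and (A.2) give
$$|\mathbf k_s-\mathbf k_0|\le\frac C{n_1}\sum_jA_j^3(\varepsilon Q)^\alpha\le CQ^2\varepsilon^\alpha\le\frac\lambda8.$$
Also $|k_0-k_\infty|\le\varepsilon Q\le\lambda/8$. By continuity, these bounds hold for all $s\ge0$. In particular,
$$D:=\sup_{s\ge0}|\mathbf k_s-\mathbf k_0|<\infty.$$

For symmetric $k$ with $\lambda_{\min}(k)\ge\lambda/2$, Duhamel's formula bounds $|\rho_s-e^{-ks}\rho_0|$ by $Qse^{-\lambda s/2}\sup_{s'}|k_{s'}-k|$. Hence
$$\int_0^\infty|\rho_s-e^{-ks}\rho_0|\,ds\le CQ\sup_{s\ge0}|k_s-k|.\tag{B.1}$$

**Step 2: deterministic controls.** Proposition A.4 does not apply to $b$, which depends on the neurons. We use a finite family of deterministic controls instead. For $q\in\mathbb R^n$ put
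$$b^q(s)=\varepsilon e^{-k_\infty s}q,\qquad u_q=\varepsilon(1+|q|/\lambda),\qquad\eta_q=u_q^{1/(1-\alpha)},\qquad\Xi^q=\Xi^{\eta_q,b^q}.$$
Note that $\|b^q\|_1\le u_q$. Consider the grid of pairs $(q,\tau)$ with $q\in\varepsilon\mathbb Z^n$, $u_q\le u_0$ and $\tau\in\varepsilon\mathbb Z\cap[0,\varepsilon^{-1}]$. It has at most $C\varepsilon^{-2n-2}$ points.

For each grid point and each $h$, the variables
$$Y_j=u_q^{-\alpha}\big[h(\Xi^q_\tau(\xi_j))-h(\xi_j)\big]$$
are i.i.d., and $|Y_j|\le CA_j^3$. Let $N$ be the maximum of $|n_1^{-1}\sum_j(Y_j-\mathbb EY_j)|$ over all these choices. By (2.1), $\|N\|_{L^p}\le C_p\varepsilon^{1-(2n+2)/p}$. Since $\alpha<1$, taking $p$ large gives $N\prec\varepsilon^\alpha$. By Proposition A.4, at every grid point,
$$\Big|\frac1{n_1}\sum_j\big[h(\Xi_\tau^q(\xi_j))-h(\xi_j)\big]\Big|\le Ce_\alpha(u_q)+u_q^\alpha N.\tag{B.2}$$

**Step 3: a self-improving inequality.** Let $q$ be a point of $\varepsilon\mathbb Z^n$ nearest to $\rho_0$. Then $\varepsilon\le u_q\le C\varepsilon Q\le u_0$, so
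$$\eta_q^\alpha\le e_\alpha(u_q)\le CQ^2e_\alpha(\varepsilon).$$
By (B.1) with $k=k_\infty$,
$$\|b-b^q\|_1\le C\varepsilon Q^2(D+\varepsilon).$$

Given $s\ge0$, let $\tau\le s$ be the largest grid time. Either $s-\tau\le\varepsilon$ or $\tau=\varepsilon^{-1}$. In both cases $\int_\tau^s|b|\le C\varepsilon^2Q$, by the exponential decay of $\rho$. Since $u_q\eta_q^\alpha=\eta_q$, Lemma A.2 gives
$$|\xi_j(s)-\Xi_\tau^q(\xi_j)|\le e^{CA_j}\big(\eta_q+\varepsilon Q^2(D+\varepsilon)\big).$$
Apply (A.2), average over $j$, add (B.2) and take the supremum over $s$. This yields
$$D\le CQ^3\big(e_\alpha(\varepsilon)+\varepsilon^\alpha N\big)+CQ^3\varepsilon^\alpha D^\alpha.$$
One of the two terms on the right is at least $D/2$. As $D$ is finite,
$$D\le2CQ^3\big(e_\alpha(\varepsilon)+\varepsilon^\alpha N\big)+(2CQ^3\varepsilon^\alpha)^{1/(1-\alpha)}.$$
Therefore $D\,\mathbf 1_S\prec e_\alpha(\varepsilon)$.

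**Step 4: the prediction.** By (2.3) and (2.4),
$$f_t(x)-f_t^{\rm lin}(x)=\int_0^t\big[(k_s^x-k_0^x)\rho_s+k_0^x(\rho_s-e^{-k_0s}\rho_0)\big]\,ds.$$
On $S$ the absolute value is at most $CQD$, by (B.1) with $k=k_0$. ∎

## Appendix C. Proof of Proposition 3.8

**Step 1: decoupling the kernel from the output.** Let $W=(w_j)_j$ and $\mathbf a=(a_j)_j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n_1}$ onto the span of the vectors $(\Phi(w_j\cdot x'))_j$, for $x'\in\{x,x_1,\dots,x_n\}$. Take an independent copy $\mathbf a'$ of $\mathbf a$ and set
$$\mathbf a^\perp=(1-\Pi)\mathbf a,\qquad\tilde{\mathbf a}=\mathbf a^\perp+\Pi\mathbf a'.$$
Let $\tilde{\mathbf k}$ be the initial kernel computed from $(W,\tilde{\mathbf a})$.

Given $W$, the vector $\tilde{\mathbf a}$ is standard Gaussian and independent of $\Pi\mathbf a$. Hence $\tilde{\mathbf k}$ has the law of $\mathbf k_0$. Given $(W,\tilde{\mathbf a})$, the vector $(f_0(x),f_0(\mathcal X))$ is centered Gaussian with covariance
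$$\hat{\mathcal K}(x',x'')=\frac1{n_1}\sum_j\Phi(w_j\cdot x')\Phi(w_j\cdot x'').$$

Each entry of $\mathbf k_0-\tilde{\mathbf k}$ has the form
$$\varepsilon^2\big[2\,\mathbf a^\perp\cdot M\Pi(\mathbf a-\mathbf a')+\Pi\mathbf a\cdot M\Pi\mathbf a-\Pi\mathbf a'\cdot M\Pi\mathbf a'\big],$$
where $M$ is diagonal, depends only on $W$ and has bounded entries. Since $\Pi$ has rank at most $n+1$, we have $|\Pi\mathbf a|+|\Pi\mathbf a'|\prec1$. Given $(W,\Pi\mathbf a,\Pi\mathbf a')$, the first term in brackets is centered Gaussian with variance at most $C|\Pi(\mathbf a-\mathbf a')|^2$. Thus
$$|\mathbf k_0-\tilde{\mathbf k}|\prec\varepsilon^2.\tag{C.1}$$

**Step 2: a Gaussian mixture.** Consider $\mathsf c(\mathbf k)=k^xI_t(k)$, with $k$ symmetric, on the ball $\mathcal B$ of radius $\lambda/2$ around $\mathbf k_\infty$. There the $l$-th derivative of $k\mapsto e^{-ks}$ is $O(s^le^{-\lambda s/2})$. So $\mathsf c$ and its first two derivatives are bounded on $\mathcal B$, uniformly in $t$.

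Put $\tilde f=f_0(x)+\mathsf c(\tilde{\mathbf k})\rho_0$. Given $(W,\tilde{\mathbf a})$, the variable $(\tilde f-\mu_t)/\sqrt{\Sigma_t}$ has a law $\mathcal N(U_1,1+U_2)$. Here $U=(U_1,U_2)$ is a function of the i.i.d. average $(\tilde{\mathbf k},\hat{\mathcal K})$. This function vanishes at the mean of that average and has two bounded derivatives near it.

Let $E$ be the event that $(\tilde{\mathbf k},\hat{\mathcal K})$ is within $\delta_0$ of its mean. We choose the constant $\delta_0\le\lambda/2$ so that $|U|\le1/4$ on $E$. Off $E$, redefine $U=0$ and let $\tilde f$ be an independent copy of $G_t(x)$.

By (2.1), the complement of $E\cap\{\mathbf k_0\in\mathcal B\}$ has probability $O(\varepsilon^p)$ for every $p$. We use (C.1) on this event, and Lemma A.1 with Cauchy–Schwarz off it, to get
$$\|\tilde f-f_t^{\rm lin}(x)\|_{L^2}\le C\varepsilon^2.\tag{C.2}$$
A second-order Taylor expansion, whose linear term is centered, gives
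$$|\mathbb EU|+\mathbb E|U|^2\le C\varepsilon^2.$$

**Step 3: transport.** Let $\pi_U$ be the density of $\mathcal N(U_1,1+U_2)$ relative to $\gamma$. On $\{|U|\le1/4\}$ the variance stays in $[3/4,5/4]\subset(0,2)$. So $U\mapsto\pi_U\in L^2(\gamma)$ has two bounded derivatives there, and $\pi_0=1$. Hence $\pi=\mathbb E\pi_U$ satisfies
$$\|\pi-1\|_{L^2(\gamma)}\le C\big(|\mathbb EU|+\mathbb E|U|^2\big)\le C\varepsilon^2.$$
Talagrand's inequality [17] states that $\mathcal W_2^2(\pi\gamma,\gamma)\le2\int\pi\log\pi\,d\gamma$. Since $\log\pi\le\pi-1$, the right side is at most $2\|\pi-1\|^2_{L^2(\gamma)}$. As $\Sigma_t\le C$, we obtain $\mathcal W_2(\tilde f,G_t(x))\le C\varepsilon^2$. Together with (C.2), this proves the proposition. ∎

## Appendix D. Proof of Proposition 3.9

Extend $\Gamma_1$ and $\Gamma_x$ by zero outside $[-1,1]$, and put
$$R_\bullet(\sigma)=\int_0^\sigma\Gamma_\bullet(\varepsilon s)\,ds.$$
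These functions are odd and nondecreasing. They are $C$-Lipschitz on $\mathbb R$, and $C(\varepsilon K)^\alpha$-Lipschitz on $[-K,K]$.

**Step 1: reduction to a scalar equation.** Let $\zeta_\bullet(s)$ be the average $n_1^{-1}\sum_j[h_\bullet(\Xi_{\varepsilon s}\xi_j)-h_\bullet(\xi_j)]$ minus its main term, which is $-\Gamma_1(\varepsilon s)$ or $\Gamma_x(\varepsilon s)$ respectively. Then
$$\|\zeta_\bullet(s)\|_{L^p}\le C_p\,\varepsilon^{1+\alpha}(1+|s|)^2.$$
For $|\varepsilon s|\le1$ this follows from Lemmas A.5 and A.6 and (2.1). For $|\varepsilon s|>1$ it follows from Lemma A.5 alone. By Minkowski's inequality,
$$\int_{\mathbb R}|\zeta_\bullet(s)|\,(1+|s|)^{-4}\,ds\prec\varepsilon^{1+\alpha}.$$

For $x'\in\{x_1,x\}$, the derivative in $\sigma$ of $\varepsilon\sum_j\varphi_{x'}(\Xi_{\varepsilon\sigma}\xi_j)$ is $n_1^{-1}\sum_jh_{x'x_1}(\Xi_{\varepsilon\sigma}\xi_j)$. Also $\sup_{s\le t}|\sigma_s|\le t|\rho_0|\prec1$. Integrating from $0$ to $\sigma_s$ gives
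$$\dot\sigma_s=\rho_s=\rho_0-k_0\sigma_s+R_1(\sigma_s)+O_\prec(\varepsilon^{1+\alpha}),\tag{D.1}$$
$$f_s(x)=f_0(x)+k_0^x\sigma_s+R_x(\sigma_s)+O_\prec(\varepsilon^{1+\alpha}),$$
where the error bounds hold for the supremum over $s\le t$. Duhamel's formula and (2.4) yield
$$f_t(x)-f_t^{\rm lin}(x)=k_0^x\int_0^te^{-k_0(t-s)}R_1(\sigma_s)\,ds+R_x(\sigma_t)+O_\prec(\varepsilon^{1+\alpha}).\tag{D.2}$$

**Step 2: the error as a function of $\rho_0$.** For $q\in\mathbb R$ let $\bar\sigma_s(q)$ solve
$$\partial_s\bar\sigma=q-k_\infty\bar\sigma+R_1(\bar\sigma),\qquad\bar\sigma_0=0.$$
By (D.1), Lemma A.1 and Grönwall's inequality, $\sup_{s\le t}|\sigma_s-\bar\sigma_s(\rho_0)|\prec\varepsilon$.

In (D.2) replace $k_0$, $k_0^x$ and $\sigma_s$ by $k_\infty$, $k^x_\infty$ and $\bar\sigma_s(\rho_0)$. Each of them changes by $O_\prec(\varepsilon)$. By the local Lipschitz bound on $R_\bullet$, the total cost is $O_\prec(\varepsilon^{1+\alpha})$. So
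$$f_t(x)-f_t^{\rm lin}(x)=H(\rho_0)+O_\prec(\varepsilon^{1+\alpha}),\tag{D.3}$$
where
$$H(q)=k_\infty^x\int_0^te^{-k_\infty(t-s)}R_1(\bar\sigma_s(q))\,ds+R_x(\bar\sigma_t(q)).$$

The function $H$ is odd. For $q\ge0$, comparison of scalar equations gives first $\bar\sigma_s(q)\ge0$ and then $\bar\sigma_s(q)\ge qI_s(k_\infty)$. Since $k_\infty^x\ge0$, we have $H\ge0$ on $[0,\infty)$. By Lemma A.5, $c\le I_t(k_\infty)\le1$. So (A.3) gives
$$H(q)\ge R_x(I_t(k_\infty))\ge c\,\mathcal D_g(\varepsilon)\qquad\text{for }q\ge1.$$

**Step 3: taking the mean.** Given the inner weights, $\rho_0$ is Gaussian with mean $1$ and variance $n_1^{-1}\sum_j\Phi(z_j)^2\in[1,B^2]$. Its conditional density $\mathsf p$ satisfies $\mathsf p(q)\ge\mathsf p(-q)$ for $q\ge0$, and $\mathsf p(q)-\mathsf p(-q)\ge c$ on $[1,2]$. Therefore
$$\mathbb EH(\rho_0)=\mathbb E\int_0^\infty H(q)\big(\mathsf p(q)-\mathsf p(-q)\big)\,dq\ge c\,\mathcal D_g(\varepsilon).$$
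Finally, $|\mathbb Ef_t^{\rm lin}(x)-\mu_t|\le C\varepsilon^2$ by Lemma A.5 and Proposition 3.8, with $d$ chosen so that $t\le2^d$. Taking expectations in (D.3) completes the proof. ∎

## Appendix E. Proofs of the auxiliary results

**Proof of Lemma A.1.** The residual is nonincreasing in norm because $k_t$ is positive semidefinite. The first two displayed bounds follow from (2.1). By (2.2), $|a_j(t)-a_j|\le C\varepsilon t|\rho_0|$, so
$$|f_t(x)|\le B\varepsilon\sum_j|a_j|+Ct|\rho_0|.$$
For the linearized network, use $|I_t(k_0)|\le Ct$ in (2.4). ∎

### E.1 Results on one neuron

**Proof of Lemma A.2.** We have $|\dot a|\le C|b|$. So all paths from $\xi$ stay in a convex strip on which the first coordinate is $O(A)$, and (i) follows from (A.1).

For (ii), write $\Xi=\Xi_t^{\eta,b}(\xi)$. The derivative of $\xi(t)-\Xi$ is
$$V(\xi(t))(b'-b)+(V-V_\eta)(\xi(t))\,b+\big(V_\eta(\xi(t))-V_\eta(\Xi)\big)b.$$
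Its norm is at most $CA\big(|b'-b|+\eta^\alpha|b|+\eta^{\alpha-1}|b|\,|\xi(t)-\Xi|\big)$. Since $u\eta^{\alpha-1}\le1$, Grönwall's inequality gives the claim. ∎

**Proof of Lemma A.3.** The bounds of Lemma A.2(i) also hold backward in time, so $\Xi=\Xi_t^{\eta,b}$ is a diffeomorphism of $\mathbb R^{1+n_0}$. A change of variables gives
$$\mathbb EF(\xi)=\mathbb E\big[F(\Xi(\xi))\,e^{\mathcal L}\big],\qquad\mathcal L=\log\det\nabla\Xi(\xi)-\tfrac12\big(|\Xi(\xi)|^2-|\xi|^2\big).$$
Put $\nu=u\eta^{\alpha-1}\in[u,1]$. Liouville's formula, (A.1) and Lemma A.2(i) give $|\mathcal L|\le C\nu A+Cu(1+|\xi|)^2$. Hence
$$|F(\Xi(\xi))|\,|e^{\mathcal L}-1|\le C\nu\,(1+|\xi|)^5\exp\big(CA+Cu_0(1+|\xi|)^2\big).$$
For small $u_0$ the right side has expectation at most $C\nu$. ∎

**Proof of Proposition A.4.** We drop $b$ from the notation. For $\eta_*\le\eta\le u$ we have $u\le\eta^{1-\alpha}$, so Lemmas A.2 and A.3 apply. Put
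$$\Delta(\eta)=\mathbb E\big[h_\eta(\Xi_t^\eta(\xi))-h_\eta(\xi)\big].$$
By (A.1), the quantity to be bounded differs from $\Delta(\eta_*)$ by at most $C\eta_*^\alpha\le Ce_\alpha(u)$.

*Neighbouring scales.* Let $\eta_*\le\eta\le\eta'\le\min\{2\eta,u\}$ and $F=h_\eta-h_{\eta'}$. Then
$$\Delta(\eta)-\Delta(\eta')=\mathbb E\big[h_\eta(\Xi_t^\eta\xi)-h_\eta(\Xi_t^{\eta'}\xi)\big]+\mathbb E\big[F(\Xi_t^{\eta'}\xi)-F(\xi)\big].$$
Comparing both flows with one $b$-path in Lemma A.2(ii) gives $|\Xi_t^\eta\xi-\Xi_t^{\eta'}\xi|\le e^{CA}u\eta^\alpha$. So the first term is $O(\eta^{\alpha-1}\cdot u\eta^\alpha)$. Since $|F|\le CA^2\eta^\alpha$, Lemma A.3 shows that the second is $O(\eta^\alpha\cdot u\eta^{\alpha-1})$. Thus
$$|\Delta(\eta)-\Delta(\eta')|\le Cu\eta^{2\alpha-1}.$$

Sum this along the scales $\min\{2^l\eta_*,u\}$, stopping at $u$.

- If $\alpha<1/2$, the sum is $O(u\eta_*^{2\alpha-1})=O(u^{\alpha/(1-\alpha)})$.
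- If $\alpha>1/2$, it is $O(u^{2\alpha})$.
- If $\alpha=1/2$, it has $O(1+\log(1/u))$ terms, each of size $O(u)$.

In each case $|\Delta(\eta_*)-\Delta(u)|\le Ce_\alpha(u)$.

*The coarsest scale.* By the chain rule,
$$\Delta(u)=\int_0^t\mathbb EF_s(\Xi_s^u\xi)\,ds,\qquad F_s=\nabla h_u\cdot V_ub(s).$$
The function $h_u$ is even in $a$, and $V_ub(s)$ is the gradient of a function that is odd in $a$. So $F_s$ is odd in $a$, and $\mathbb EF_s(\xi)=0$. Moreover $|F_s|\le CA^3u^{\alpha-1}|b(s)|$. Lemma A.3 with $\eta=u$ gives
$$|\Delta(u)|\le Cu^{\alpha-1}\cdot u^\alpha\,\|b\|_1\le Cu^{2\alpha}\le Ce_\alpha(u).$$
This completes the proof. ∎

### E.2 Results on the model problem

Put
$$\Psi(z)=\mathbb E_v\Phi(v-z),\qquad\psi(z)=-\Psi'(z)=\int g(s)\,\gamma(s+z)\,ds.$$
The function $\psi$ is positive, bounded by $1$ and $1$-Lipschitz. Since $\int_{-1}^1g\ge1/B$,
$$\psi(z')\ge B^{-1}\gamma(|z|+2)\ge c\,e^{-z^2}\qquad\text{whenever }|z'-z|\le1.\tag{E.1}$$

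We also use the coordinate $\tau=\int_0^z1/g$. As $g$ is continuous with $0<g\le1$, this is a $C^1$ diffeomorphism of $\mathbb R$. Its inverse $Z$ is $1$-Lipschitz, and $Z'=g\circ Z$.

**Proof of Lemma A.5.** The bounds on $k_\infty$ and $k_\infty^x$ follow from $0<g\le1\le\Phi\le B$. Next, $\Sigma_t=\mathbb EY^2$, where $Y=\Phi(v-z)-\mathsf c\,\Phi(z)$ for a constant $\mathsf c$. Gaussian integration by parts and (E.1) give $\mathbb E[Yv]=\mathbb E\psi(z)\ge c$. So $\Sigma_t\ge c^2$ by Cauchy–Schwarz.

In the new coordinate the system becomes
$$\dot a=\Phi(Z(\tau)),\qquad\dot\tau=a.\tag{E.2}$$
Its right side is $C^1$ and globally Lipschitz. In the same coordinates, (2.2) is (E.2) multiplied by the common factor $\varepsilon\rho_t$, which is a $C^1$ function of the state. This proves uniqueness and the time-change formula.

The last assertion follows from $|a_s-a|\le B|s|$ for all $s$, and $|z_s-z|\le CA|s|$ for $|s|\le1$. ∎

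**Proof of Lemma A.6.** Let $0<|s|\le1$. After averaging over $v$, each $h_\bullet$ has the form $p(z)+a^2m(z)$, with
$$(p,m)=(\Phi^2,\ g^2)\ \text{ for }h_1,\qquad(p,m)=(\Phi\Psi,\ -g\psi)\ \text{ for }h_x.$$
The functions $p'$ and $m$ are bounded and $\alpha$-Hölder.

*Step 1: the regular terms.* Integrating along the flow gives
$$p(z_s)-p(z)+(a_s^2-a^2)\,m(z_s)=s\,a\,(p'g+2\Phi m)(z)+O(A^3|s|^{1+\alpha}).$$
The leading term has mean zero. It remains to evaluate $\mathbb E[a^2(m(z_s)-m(z))]$.

*Step 2: straightening the trajectories.* Fix $\tau$ and put $\bar a=(\tau_s-\tau)/s$. By (E.2), $|\bar a-a|\le C|s|$. The function $\chi(s)=\partial_a\tau_s$ solves
$$\chi''=g(z_s)^2\chi,\qquad\chi(0)=0,\qquad\chi'(0)=1.$$
Therefore $1\le\partial_a\bar a\le(\sinh s)/s$. So $a\mapsto\bar a$ is a diffeomorphism of $\mathbb R$, and
$$\big|a^2\gamma(a)-\bar a^2\gamma(\bar a)\,\partial_a\bar a\big|\le C|s|\,e^{-a^2/4}.$$

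Let $M=m\circ Z$, and let $P=(g\gamma)\circ Z$, which is the density of $\tau$. We have $m(z_s)-m(z)=M(\tau+s\bar a)-M(\tau)=O(A|s|^\alpha)$. Changing variables from $a$ to $\bar a$, and renaming $\bar a$ as $a$, gives
$$\mathbb E\big[a^2(m(z_s)-m(z))\big]=\int_0^\infty a^2\gamma(a)\,\big[J(|s|a)+J(-|s|a)\big]\,da+O(|s|^{1+\alpha}),$$
where $J(r)=\int[M(\tau+r)-M(\tau)]\,P(\tau)\,d\tau$.

*Step 3: a square appears.* For $r>0$ write $z=Z(\tau)$ and $z'=Z(\tau+r)$, so that $0<z'-z\le r$. Let $\delta$ denote the increment from $z$ to $z'$. Translating $\tau$ in $J(-r)$ gives
$$J(r)+J(-r)=-\int\delta m\;\delta(g\gamma)\,d\tau.$$

Split $\delta(g\gamma)=\gamma(z)\,\delta g+g(z')\,\delta\gamma$. Since $g(z')\,d\tau=dz'$, we have $\int g(z')|\delta\gamma|\,d\tau\le r\|\gamma'\|_{L^1}$. As $|\delta m|\le Cr^\alpha$, the second part contributes $O(r^{1+\alpha})$.

For $m=-g\psi$, split also $\delta(g\psi)=\psi(z')\,\delta g+g(z)\,\delta\psi$. Since $g(z)\,d\tau=dz$, the second part contributes at most $\int|\delta\psi|\,|\delta g|\,\gamma(z)\,dz=O(r^{1+\alpha})$.

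Up to $O(r^{1+\alpha})$, the sum $J(r)+J(-r)$ therefore equals $-\mathcal E_1(r)$ for $h_1$ and $\mathcal E_x(r)$ for $h_x$, where
$$\mathcal E_1(r)=\int\big(g(z)+g(z')\big)(\delta g)^2\,\gamma(z)\,d\tau,\qquad\mathcal E_x(r)=\int\psi(z')\,(\delta g)^2\,\gamma(z)\,d\tau.$$
This proves both expansions, with
$$\Gamma_\bullet(s)=\int_0^\infty a^2\gamma(a)\,\mathcal E_\bullet(|s|a)\,da\ge0.$$
The expansions and Lemma A.5 imply $\Gamma_\bullet(s)\le C|s|^\alpha$.

*Step 4: proof of (A.3).* By Tonelli's theorem, and then restricting to $a\ge1/\sigma$,
$$\int_0^\sigma\Gamma_x(\varepsilon s)\,ds=\int_0^\infty\frac{a\gamma(a)}\varepsilon\int_0^{\varepsilon\sigma a}\mathcal E_x(r)\,dr\,da\ge\frac{\gamma(1/\sigma)}\varepsilon\int_0^\varepsilon\mathcal E_x(r)\,dr.$$
Now $r=\int_z^{z'}1/g$ and $d\tau\,dr=dz\,dz'/(g(z)g(z'))$. For $r<\varepsilon$, (E.1) gives $\psi(z')\gamma(z)\ge ce^{-2z^2}$. So the last expression is at least $c\,\gamma(1/\sigma)\,\mathcal D_g(\varepsilon)$. ∎

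**Proof of Lemma 4.1.** Let $F$ be the indicator of $\{\sin\ge\frac12\}$ or of $\{\sin\le-\frac12\}$. Its mean is $1/3$, and a primitive of $F-1/3$ has oscillation $4\pi/9<2$. The function $1/\vartheta'$ is positive, nonincreasing and at most $1/\Lambda$. By the second mean value theorem, for every interval $I\subset[L,L+2\ell]$,
$$\Big|\int_I\big(F(\vartheta(z))-\tfrac13\big)\,dz\Big|\le\frac2\Lambda.$$
So each of the sets $\{\sin\vartheta\ge\frac12\}$ and $\{\sin\vartheta\le-\frac12\}$ fills at least one sixth of $I$ whenever $|I|\ge12/\Lambda$.

Take $z\in[L,L+\ell]$ with $\sin\vartheta(z)\ge\frac12$. Such points have measure at least $\ell/6$. For each of them take $z'\in(z,z+\varepsilon\kappa_0/3)$ with $\sin\vartheta(z')\le-\frac12$. Such points have measure at least $\varepsilon\kappa_0/18$.

Since $g\ge\kappa_0/3$, these pairs satisfy $\int_z^{z'}1/g<\varepsilon$. Since $\kappa$ is nonincreasing, $g(z)/g(z')\ge5/3$, and so
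$$\frac{(g(z')-g(z))^2}{g(z)g(z')}\ge\frac4{15}.$$
Multiplying these bounds gives
$$\mathcal D_g(\varepsilon)\ge\frac1\varepsilon\cdot\frac\ell6\cdot\frac{\varepsilon\kappa_0}{18}\cdot\frac4{15}\,e^{-2(L+1)^2}=\frac{\kappa_0\,\ell\,e^{-2(L+1)^2}}{405}.$$
This is the stated bound. ∎
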